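# Tail-greedy compression of positively weighted networks: a critical exponent of log₂(3/2)

Claude

*Autonomous unpublished manuscript*

***Abstract*—The tail-greedy unbalanced Haar (TGUH) transform compresses a network by repeatedly merging nodes whose adjacency columns are close. We compare its squared error with that of the best block approximation. We assume that any two nodes may be merged, as they may when all off-diagonal weights are positive, and that the merge fraction is at most 1/4. This includes Ward's method. Let $\gamma=\log_2(3/2)$. When $N$ nodes have been reduced to $m\ge4$, the error is at most a universal constant times $(N/m)^\gamma$ times the best error with $\lfloor m/4\rfloor$ blocks. The exponent cannot be lowered, even if 4 is replaced by any larger constant. If the best $k$-block error is at most $Mk^{-a}$ for all $k$, and $a>\gamma$, then TGUH attains the same rate up to a constant depending only on $a$. For every $0<a<\gamma$ this fails, by a power of $\log N$ in our examples. Networks generated by positive Lipschitz kernels in two or three dimensions lie on the favorable side of the threshold.**

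## I. INTRODUCTION

A multiscale transform of a network is useful for compression when its coarse scales retain most of the adjacency matrix. Kang, Fryzlewicz, Chu, Kramer and Kolaczyk [6] build such a transform from the bottom up. Each pass merges a fraction $\rho$ of the current nodes with partners, choosing the pairs with the smallest detail coefficients. They illustrate the resulting compression on a barbell network. Their theorem concerns signals on the network, and its proof does not use the rule by which pairs are ranked.

This leaves a basic question about that rule. If a network can be summarized well by a few blocks, does TGUH find a comparable summary? Merges are never undone, so small early errors might be amplified at every later scale.

We determine the worst-case amplification, assuming that all pairs are eligible for merging and that $\rho\le1/4$. It is a factor of $3/2$ for each halving of the number of nodes. Consequently there is a critical exponent,
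$$\gamma=\log_2(3/2)\approx0.585 .$$
TGUH attains every block approximation rate $k^{-a}$ with $a>\gamma$, up to a constant and without knowing $a$. For each slower rate, $0<a<\gamma$, it can lose an unbounded factor.

### A. Related work

Tail-greedy merging was introduced by Fryzlewicz [3] for one-dimensional signals. Acharya et al. [1] use a related scheme to approximate ordered data by histograms, within a constant factor of the optimum and with a constant factor more pieces. Such arguments rest on the fact that few intervals can straddle a change point. Adjacency columns have no given order, and every cluster may straddle several optimal blocks.

Haar bases built on dendrograms appear in [4], [9] and [11]. The reduction from block approximation of a graph to $k$-means clustering of its columns is used by Riondato, García-Soriano and Bonchi [10].

With one merge per pass and all pairs eligible, TGUH is Ward's method [12]. The closest work to ours is its analysis by Großwendt, Röglin and Schmidt [5]. They prove constant approximation ratios in one dimension and for well-separated data. They also give a lower bound of order $(3/2)^d$ in dimension $d$, comparing Ward's method with an optimum that has the same number of clusters. Our lower bound borrows their idea of a box whose squared side lengths grow by a factor of $3/2$. We pack many such boxes into one cube, so that the loss persists when the algorithm has arbitrarily many times more clusters than the optimum.

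Volume arguments control other agglomerative rules in fixed dimension [2], whereas our columns lie in $\mathbb R^N$. We are not aware of a published approximation bound for TGUH or Ward's method that requires neither low dimension nor separation. A different algorithm gives nested clusterings within a constant factor of optimal at every level [8]. The loss studied here therefore comes from the merging rule and is not forced by nesting.

Section II expresses TGUH as a sequence of block approximations. Section III states the results, Section IV applies them, and Section V lists what remains open. The proofs are in Section VI.

## II. TGUH AS BLOCK APPROXIMATION

Let $\mathbf W$ be the symmetric, nonnegative adjacency matrix of a network on a set $V$ of $N$ nodes. Write $x_v\in\mathbb R^N$ for its column at $v$. For nonempty $A\subseteq V$, let $\bar x_A$ be the mean of the columns in $A$, and let
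$$S(A)=\sum_{v\in A}\|x_v-\bar x_A\|^2 .$$
The *cost* of merging disjoint sets $A$ and $B$ is
$$c(A,B)=\frac{|A||B|}{|A|+|B|}\|\bar x_A-\bar x_B\|^2=S(A\cup B)-S(A)-S(B). \tag{1}$$
This is the squared norm of the detail vector in [6]. The row operations used there are orthogonal and do not change it.

The algorithm maintains a partition of $V$ into *meta nodes*, initially singletons. A pass that starts with $n\ge2$ meta nodes proceeds as follows.

1) List the eligible pairs of meta nodes in nondecreasing order of cost, breaking ties arbitrarily.
2) Scan the list, accepting a pair whenever neither member has been used in this pass.
3) Stop after $\lceil\rho n\rceil$ acceptances, or at the end of the list, and merge the accepted pairs.

**Standing assumption.** Every pair is eligible, and $0<\rho\le1/4$.

Under this assumption each pass makes exactly $\lceil\rho n\rceil$ merges. The value used in [6] is $\rho=0.01$, and $\rho\le1/N$ gives Ward's method.

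In [6] a pair is eligible when it is joined by an edge. Our results thus apply to that algorithm as it stands when all off-diagonal weights are positive. For other networks they apply once the edge restriction is dropped.

Order the merges by pass, and within a pass by acceptance. Let $\mathcal P_m$ be the partition after $N-m$ merges, and let $\mathbf P_m$ be the orthogonal projection onto vectors constant on its parts. Discarding the detail rows and columns created so far and inverting the transform gives $\mathbf P_m\mathbf W\mathbf P_m$. We compare
$$T_m=\|\mathbf W-\mathbf P_m\mathbf W\mathbf P_m\|_F^2\qquad\text{with}\qquad E_k=\min_{\mathbf P}\|\mathbf W-\mathbf P\mathbf W\mathbf P\|_F^2 ,$$
where $\mathbf P$ ranges over the projections given by partitions into at most $k$ parts. Thus $E_k$ is the error of the best $k$-block approximation.

The one-sided versions of these errors are
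$$U_m=\sum_{A\in\mathcal P_m}S(A),\qquad Q_k=\min_{Z\subset\mathbb R^N,\ |Z|\le k}\ \sum_{v}\operatorname{dist}(x_v,Z)^2 .$$
By (1), $U_m$ is the total cost of the first $N-m$ merges. For any orthogonal projection $\mathbf P$,
$$\|\mathbf W-\mathbf P\mathbf W\mathbf P\|_F^2=\|\mathbf W-\mathbf W\mathbf P\|_F^2+\|(\mathbf I-\mathbf P)\mathbf W\mathbf P\|_F^2 .$$
By symmetry, the second term on the right is at most the first. Hence
$$U_m\le T_m\le2U_m,\qquad Q_k\le E_k\le2Q_k. \tag{2}$$

Some condition on eligibility is necessary. The complete bipartite network with sides of size $N/2$ has $E_2=0$. If only adjacent nodes may merge, the first pass already costs at least $\rho N^2/2$.

## III. COMPRESSION RATES OF TGUH

Our first result compares TGUH with the best approximation at a single resolution.

**Theorem III.1.** *There is a universal constant $C$ such that, under the standing assumption, for every network and all integers $k\ge1$ and $4k\le m\le N$,*
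$$T_m\le C\,(N/m)^{\gamma}\,E_k .$$

The factor $(N/m)^\gamma$ disappears if the best error decays fast enough.

**Theorem III.2.** *Let $a>\gamma$ and $M>0$, and suppose that $E_k\le Mk^{-a}$ for all $k\ge1$. Under the standing assumption,*
$$T_m\le C_aMm^{-a}\qquad\text{for all }1\le m\le N,$$
*where $C_a$ depends only on $a$.*

Neither constant depends on $\rho$. The proofs treat the columns as arbitrary points of a Euclidean space. Both theorems therefore also hold for $k$-means clustering in any dimension, with $U_m$ and $Q_k$ in place of $T_m$ and $E_k$.

The intuition for the exponent is as follows. When there are many more meta nodes than optimal centers, many meta nodes share a nearest center. Their means cannot all lie in directions much more than a right angle apart. This limits the cost of a typical merge to about $\min\{S(A),S(B)\}$. Two meta nodes of energy $S$ then produce one of energy at most about $3S$, so the total grows by $3/2$ as the count halves.

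One family of networks shows that the exponent in both theorems is sharp.

**Theorem III.3.** *Let $J\ge3$ and $q\ge4$ be integers. There is a network with zero diagonal and positive integer weights elsewhere, and an integer $m$ with $2^{J-1}\le N/m\le2^J$, such that for every $0<\rho\le1/4$ and every way of breaking ties,*
$$T_m\ge N(N/m)^\gamma,\qquad E_{\lfloor m/q\rfloor}\le26N,\qquad E_k\le40N\log_2(2N/k)\quad(1\le k\le N).$$
*Its size satisfies $\log N\le Cq^26^{4J}$ for a universal constant $C$.*

Fix $q\ge4$ and $r\ge8$. Theorems III.1 and III.3 show that the worst ratio $T_m/E_{\lfloor m/q\rfloor}$, subject to $m\ge q$ and $N/m\le r$, is of exact order $r^\gamma$.

Now let $0<a<\gamma$ and take $q=4$. The networks of Theorem III.3 satisfy $E_k\le Mk^{-a}$ with $M=C'_aN^{1+a}$, while
$$T_m\ge\frac1{C'_a}\,Mm^{-a}\,(N/m)^{\gamma-a}. \tag{3}$$
Here $N/m$ is at least a constant times $(\log N)^{1/11}$. So Theorem III.2 fails for every such $a$.

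The power of $N/m$ in (3) is also sharp. For any $a'>\gamma$, the bound $E_k\le Mk^{-a}$ implies $E_k\le MN^{a'-a}k^{-a'}$, because $E_k=0$ for $k\ge N$. Theorem III.2 then gives $T_m\le C_{a'}Mm^{-a}(N/m)^{a'-a}$.

## IV. APPLICATIONS

### A. Networks with latent geometry

Suppose the nodes have arbitrary unobserved positions $\xi_v\in[0,1]^D$. Let $w_{vv}=0$ and $w_{uv}=\kappa(\xi_u,\xi_v)$ for $u\ne v$. Assume that $\kappa$ is symmetric, takes values in $(0,1]$, and satisfies
$$|\kappa(\xi,\zeta)-\kappa(\xi',\zeta)|\le\|\xi-\xi'\|_\infty^{\beta}$$
for some $0<\beta\le1$.

**Corollary IV.1.** *If $a=2\beta/D$ lies in $(\gamma,1]$ and $\rho\le1/4$, then $T_m/N^2\le4C_am^{-a}$ for all $m$.*

To see this, let $k\le N$ and divide the cube into $\lfloor k^{1/D}\rfloor^D$ equal cells. Approximate each column by evaluating $\kappa$ at the midpoint of its node's cell. Off-diagonal entries change by at most $k^{-\beta/D}$ and diagonal entries by at most 1. Hence $Q_k\le N^2k^{-a}+N\le2N^2k^{-a}$, and (2) and Theorem III.2 apply.

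For Lipschitz kernels the rate is $m^{-1}$ in two dimensions and $m^{-2/3}$ in three. These are the natural dimensions for regions on a cortical surface or in a brain volume. TGUH matches the rate of the grid partition without seeing the positions. Dimension four gives $a=1/2<\gamma$ and is not covered.

Unweighted networks can also qualify, if all pairs are made eligible. In a unit interval graph with nodes ordered by position, each row of $\mathbf W$ changes value at most four times. Splitting the order into at most $k$ runs of length at most $\lceil N/k\rceil$ gives $Q_k\le2N^2/k$. Thus $T_m=\mathcal O(N^2/m)$.

### B. Denoising signals that follow the network

Consider the model $g(v)=f(v)+\epsilon(v)$ of [6], with independent $N(0,1)$ noise. Suppose that nodes with similar connections carry similar values, in the sense that
$$|f(u)-f(v)|\le N^{-1/2}\|x_u-x_v\|\qquad\text{for all }u,v. \tag{4}$$

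**Corollary IV.2.** *Suppose that the standing assumption and (4) hold, and that $E_k\le C_0N^2k^{-a}$ for all $k$, with $a>\gamma$. Let $\hat f=\mathbf P_mg$ with $m=\lceil N^{1/(1+a)}\rceil$. Then*
$$\mathbb E\,\frac1N\|\hat f-f\|^2=\mathcal O\big(N^{-a/(1+a)}\big),$$
*with a constant depending only on $a$ and $C_0$.*

Indeed, $S(A)=\frac1{2|A|}\sum_{u,v\in A}\|x_u-x_v\|^2$, and the same identity holds for $f$. So (4) gives $\|f-\mathbf P_mf\|^2\le U_m/N$. Since $\mathbf P_m$ depends only on the network, the risk is at most $U_m/N^2+m/N$, and Theorem III.2 finishes the argument. For the Lipschitz networks above, the rates are $N^{-1/2}$ in two dimensions and $N^{-2/5}$ in three.

## V. DISCUSSION & FUTURE RESEARCH

When all pairs are eligible, the worst-case loss of TGUH has the same order, as a function of $N/m$, for every $\rho\le1/4$. In this sense, reducing the number of passes from $N-1$ to $\mathcal O(\log N)$ costs only a constant factor.

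We have not settled whether Theorem III.2 holds at $a=\gamma$. Our lower bound is sharp in $N/m$, but its networks are so large that the loss is only a power of $\log N$. Whether the loss can be a power of $N$ when $a<\gamma$ remains open. We also do not claim failure for Lipschitz kernels in dimension four, which form a smaller class than all networks with $a=1/2$.

## VI. PROOFS

Put $\alpha=\log_32$, so that $3^\alpha=2$ and $1/\alpha=1+\gamma$. For $i\in\mathbb Z$ put $t_i=3^i$. For $n,t>0$ and an integer $k\ge1$, define
$$\Delta(n,t,k)=(nt^\alpha)^{1/2}\,\min\Big\{1,\ \Big(\frac kn\Big)^{1/6}+\Big(\frac{Q_k}{nt}\Big)^{\alpha/2}\Big\}.$$
Both upper bounds follow from the next lemma, which is proved in Section VI-C. In it, $\nu_i$ is a proposed bound on the number of meta nodes left when the merge costs reach $t_i$.

**Lemma VI.1.** *For $i\le j_0$, let $\nu_i>0$ be real numbers and $k_i\ge1$ integers. Suppose that $\nu_i\ge N$ for all sufficiently negative $i$, that $\nu_{j_0}\le m$, and that*
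$$16\sum_{i\le j}\Delta(\nu_i,t_i,k_i)<(\nu_jt_j^\alpha)^{1/2}\qquad\text{for every }j\le j_0\text{ with }\nu_j<N. \tag{5}$$
*Then $U_m\le2\sum_{i<j_0}\nu_it_i$.*

### A. Proof of Theorem III.1

*Proof.* Let $Q$ be any positive number with $Q\ge Q_k$. By (2), it suffices to show that $U_m\le C(N/m)^\gamma Q$. Let $K$ be a large universal integer.

First suppose that $2Kk\le m<N$. Set
$$t_*=KQ/N,\qquad\nu_i=N\min\{1,(t_*/t_i)^\alpha\},\qquad k_i=k,\qquad X=(Nt_*^\alpha)^{1/2}.$$
Let $j_0$ be the first index with $\nu_{j_0}\le m$. Consecutive $\nu_i$ differ by a factor of at most 2, so $\nu_{j_0}\ge Kk$. Whenever $\nu_j<N$, the right side of (5) equals $X$.

If $i\le j_0$ and $t_i>t_*$, then $\nu_i\ge2^{j_0-i}Kk$ and $\nu_it_i=KQ(t_i/t_*)^{1-\alpha}$. Hence
$$\Delta(\nu_i,t_i,k)\le X\Big[K^{-1/6}2^{-(j_0-i)/6}+K^{-\alpha/2}(t_*/t_i)^{\alpha(1-\alpha)/2}\Big].$$
If $t_i\le t_*$, the two terms of the minimum give the bounds $X(t_i/t_*)^{\alpha/2}$ and $2XK^{-1/6}$. Taking their geometric mean,
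$$\Delta(\nu_i,t_i,k)\le\sqrt2\,XK^{-1/12}(t_i/t_*)^{\alpha/4}.$$
These bounds are geometric in $i$ and sum to $\mathcal O(K^{-1/12})X$. So (5) holds once $K$ is large.

Since $\nu_{j_0-1}>m$, we have $t_{j_0-1}<t_*(N/m)^{1/\alpha}$. Lemma VI.1 gives
$$U_m\le2Nt_*^\alpha\sum_{i<j_0}t_i^{1-\alpha}=\mathcal O\big(Nt_*(N/m)^\gamma\big)=\mathcal O\big(Q(N/m)^\gamma\big).$$

The case $m=N$ is trivial, so it remains to treat $4k\le m<2Kk$. By Lemma VI.3 below,
$$U_i+Q\le\Big(1+\frac8{i+1}\Big)(U_{i+1}+Q)\qquad(4k\le i<N).$$
With $m'=\min\{N,2Kk\}$, this gives
$$U_m+Q\le(m'/m)^8(U_{m'}+Q)\le K^8(U_{m'}+Q).$$
The bound already proved for $m'$ completes the proof. $\square$

### B. Proof of Theorem III.2

*Proof.* Let $\delta>0$ and $K$ be constants depending on $a$, chosen below. If $m<2/\delta$, then
$$U_m\le S(V)=Q_1\le M\le(2/\delta)^aMm^{-a}.$$
Suppose then that $m\ge2/\delta$, and set
$$\nu_i=(KM/t_i)^{1/(1+a)},\qquad k_i=\lceil\delta\nu_i\rceil .$$
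Let $j_0$ be the first index with $\nu_{j_0}\le m$. Since $3^{1/(1+a)}<2$, we have $\nu_i\ge1/\delta$ for all $i\le j_0$. For these $i$,
$$k_i\le2\delta\nu_i,\qquad Q_{k_i}\le M(\delta\nu_i)^{-a}=\frac{\nu_it_i}{\delta^aK},$$
and therefore
$$\Delta(\nu_i,t_i,k_i)\le(\nu_it_i^\alpha)^{1/2}\big[(2\delta)^{1/6}+(\delta^aK)^{-\alpha/2}\big].$$

The condition $a>\gamma$ is equivalent to $\alpha>1/(1+a)$. Thus $\nu_it_i^\alpha$ increases geometrically in $i$, with a ratio depending only on $a$. Taking $\delta$ small and then $K$ large gives (5). By Lemma VI.1,
$$U_m\le2KM\sum_{i<j_0}\nu_i^{-a}.$$
This series is geometric and $\nu_{j_0-1}>m$, so its sum is at most a constant times $m^{-a}$. Now apply (2). $\square$

### C. Proof of Lemma VI.1

For a meta node $A\ne V$, let $c_A$ be the cost of the merge that absorbs it. For $t>0$, say that a pass *reaches* $t$ if it accepts a pair of cost at least $t$. Let $n(t)$ be the number of meta nodes at the start of the first such pass, or 0 if there is none. Then $n(t)\le N$, and $n(t)$ is nonincreasing. Write $n_i=n(t_i)$.

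*Proof.* Lemma VI.5 below shows that whenever $n_j>0$,
$$(n_jt_j^\alpha)^{1/2}\le16\sum_{i\le j}\Delta(n_i,t_i,k_i). \tag{6}$$

We claim that $n_j\le\nu_j$ for all $j\le j_0$. Otherwise take the first $j$ with $\lambda=n_j/\nu_j>1$. Then $\nu_j<N$, and $n_i\le\lambda\nu_i$ for all $i\le j$. As functions of $n$, $\Delta$ is nondecreasing and $\Delta/\sqrt n$ is nonincreasing. So $\Delta(n_i,t_i,k_i)\le\sqrt\lambda\,\Delta(\nu_i,t_i,k_i)$, and (6) contradicts (5).

Each of the first $N-m$ merges belongs to a pass that starts with more than $m\ge n_{j_0}$ meta nodes. Its cost is therefore below $t_{j_0}$. At most $n(t)$ merges have cost at least $t$, so
$$U_m\le\int_0^{t_{j_0}}n(t)\,dt\le2\sum_{i<j_0}\nu_it_i.\qquad\square$$

It remains to prove the supporting lemmas. Call a family of disjoint sets *$t$-separated* if every pair in it has cost at least $t$. The algorithm enters through the following observation.

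**Separation.** Suppose a pass starts with $n$ meta nodes and reaches $t$. It makes fewer than $\rho n$ merges of cost below $t$. The starting meta nodes not used in those merges number at least $n/2$, and they are $t$-separated.

The counts follow from $\lceil\rho n\rceil-1<\rho n\le n/4$. If two of these meta nodes had cost below $t$, the scan would have met them while both were unused and accepted them.

Given $k$, fix a set $Z$ attaining $Q_k$, and put
$$O_A=\sum_{v\in A}\operatorname{dist}(x_v,Z)^2,\qquad H_A=\big(\sqrt{S(A)}+\sqrt{O_A}\big)^2 .$$
Over any disjoint family, the $O_A$ sum to at most $Q_k$.

**Lemma VI.2.** *If $\mathcal G$ is $t$-separated, then $\sum_{A\in\mathcal G}(t-H_A)_+\le kt$.*

*Proof.* For each $v\in A$ we have $\operatorname{dist}(\bar x_A,Z)\le\|\bar x_A-x_v\|+\operatorname{dist}(x_v,Z)$. Minkowski's inequality gives $|A|\operatorname{dist}(\bar x_A,Z)^2\le H_A$.

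Assign each $A\in\mathcal G$ with $H_A<t$ to a point of $Z$ nearest to $\bar x_A$. Suppose $A_1,\dots,A_p$ are assigned to $z$, and let $w=\sum_i|A_i|$. By the variance identity,
$$\sum_iH_{A_i}\ge\sum_i|A_i|\,\|\bar x_{A_i}-z\|^2\ge\frac1w\sum_{i<j}|A_i||A_j|\,\|\bar x_{A_i}-\bar x_{A_j}\|^2 .$$
By (1), the last expression is at least $\frac tw\sum_{i<j}(|A_i|+|A_j|)=(p-1)t$. So each point of $Z$ contributes at most $t$ to the sum in the lemma. $\square$

**Lemma VI.3.** *If $4k\le i<N$, then $U_i-U_{i+1}\le8(U_{i+1}+Q_k)/(i+1)$.*

*Proof.* We may assume that $t=U_i-U_{i+1}$ is positive. The pass making this merge starts with $n\ge i+1$ meta nodes and reaches $t$. Apply Lemma VI.2 to its separated family $\mathcal G$ to get
$$\frac{nt}4\le\Big(\frac n2-k\Big)t\le\sum_{A\in\mathcal G}H_A\le2U_n+2Q_k\le2(U_{i+1}+Q_k).\qquad\square$$

The next lemma controls meta nodes that are absorbed at a cost above their own energy. They may come from different passes, so they need not form a separated family.

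**Lemma VI.4.** *Let $\mathcal F_t$ consist of all meta nodes $A\ne V$, over the whole run, with $S(A)<t\le c_A$. Then*
$$\sum_{A\in\mathcal F_t}(t-H_A)_+\le4t\,k^{1/3}n(t)^{2/3}.$$

*Proof.* If $A\subsetneq A'$ are meta nodes, then $S(A')\ge c_A$. Hence the members of $\mathcal F_t$ are disjoint. We may assume that $n=n(t)>0$. Let pass $\ell$ be the first to reach $t$, and let $\mathcal P$ be its starting partition. Every member of $\mathcal F_t$ is a union of parts of $\mathcal P$. So $|\mathcal F_t|\le n$, which settles the case $k\ge n$. For $k<n$ we give two bounds.

First, the members of $\mathcal F_t\cap\mathcal P$ are $t$-separated and contribute at most $kt$. Any other member contains a merge of two parts of $\mathcal P$ at a cost below $t$. By separation, one of those parts is absorbed in pass $\ell$, so the merge takes place in that pass. There are fewer than $\rho n$ such merges. The sum is therefore at most $(k+\rho n)t$.

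Second, group the members of $\mathcal F_t$ by the pass that absorbs them. Each group is $t$-separated and contributes at most $kt$. From pass $\ell$ onward, at most $1+\rho^{-1}\log(n/k)$ passes start with more than $k$ meta nodes. By disjointness, at most $k$ members are absorbed after those passes. The sum is therefore at most $(2+\rho^{-1}\log(n/k))kt$.

Together, the two bounds give
$$t\Big[2k+\min\big\{\rho n,\ \rho^{-1}k\log(n/k)\big\}\Big]\le t\Big[2k+\sqrt{nk\log(n/k)}\Big].$$
The lemma follows from $\log u\le4u^{1/3}$. $\square$

**Lemma VI.5.** *Inequality (6) holds for every $j$ with $n_j>0$ and every choice of integers $k_i\ge1$.*

*Proof.* We begin with the inequality that determines the exponent:
$$(x+y+\min\{x,y\})^\alpha\le x^\alpha+y^\alpha\qquad(x,y\ge0). \tag{7}$$
By scaling, it is enough to show that $1+2x\le(1+x^\alpha)^{1/\alpha}$ on $[0,1]$. The right side is concave, since its derivative $(1+x^{-\alpha})^{(1-\alpha)/\alpha}$ decreases. The two sides agree at $0$ and $1$, which proves (7).

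*Step 1: a modified energy.* Put $\hat S(\{v\})=0$. For each merge of $A$ and $B$ at cost $c$, put
$$\hat S(A\cup B)=\max\{\hat S(A),c\}+\max\{\hat S(B),c\}+c .$$
Then $\hat S\ge S$. Let $\sigma_A=\hat S(A)^{\alpha/2}$ and $e_A=(c_A^{\alpha/2}-\sigma_A)_+$. By (7),
$$\sigma_{A\cup B}^2\le(\sigma_A+e_A)^2+(\sigma_B+e_B)^2. \tag{8}$$

Let $\mathcal L_i$ be the family of meta nodes with $e_A>0$ and $3t_i\le c_A<9t_i$. If $A\subsetneq A'$ are meta nodes and $e_{A'}>0$, then $c_{A'}>\hat S(A')\ge3c_A$. So the members of $\mathcal L_i$ are disjoint. None is absorbed before the first pass that reaches $t_i$, and hence $|\mathcal L_i|\le n_i$.

We claim that for every meta node $A$,
$$\sigma_A\le\sum_i\Big(\sum_{A'\in\mathcal L_i,\ A'\subsetneq A}e_{A'}^2\Big)^{1/2}. \tag{9}$$
This is clear for singletons. If (9) holds for $A$, then it holds with $\sigma_A+e_A$ on the left and $\subseteq$ on the right, because a member of $\mathcal L_i$ contains no other member. Then (8) and Minkowski's inequality give (9) for $A\cup B$, completing the induction.

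Put $\varepsilon_i=(\sum_{A\in\mathcal L_i}e_A^2)^{1/2}$. Let $\mathcal G$ be any disjoint family of meta nodes built entirely by merges of cost below $t_j$. Applying Minkowski's inequality to (9) gives
$$\Big(\sum_{A\in\mathcal G}\sigma_A^2\Big)^{1/2}\le\sum_{i<j}\varepsilon_i. \tag{10}$$

*Step 2: bounding $\varepsilon_i$.* We have $H_A^{\alpha/2}\le\sigma_A+O_A^{\alpha/2}$. Also $H^{\alpha/2}\ge c^{\alpha/2-1}H$ when $0\le H\le c$. So for every $c>0$,
$$c^{\alpha/2}\le\sigma_A+O_A^{\alpha/2}+c^{\alpha/2-1}(c-H_A)_+. \tag{11}$$

Take $k=k_i$. For $c\ge3t_i$ and $H\ge0$,
$$(c-H)_+^2\le3\int_{t_i}^c(t-H)_+\,dt .$$
Indeed, the integral equals $(c-H)_+^2/2$ if $H\ge t_i$. Otherwise it is at least $(c-t_i)(c-H)/2\ge(c-H)^2/3$.

If $H_A<t\le c_A$, then $A\in\mathcal F_t$. Lemma VI.4 therefore yields
$$\sum_{A\in\mathcal L_i}(c_A-H_A)_+^2\le3\int_{t_i}^{9t_i}4t\,k_i^{1/3}n_i^{2/3}\,dt=480\,t_i^2k_i^{1/3}n_i^{2/3}.$$
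On $\mathcal L_i$ we have $c_A^{\alpha-2}\le\frac29t_i^{\alpha-2}$. Hölder's inequality gives $\sum_{A\in\mathcal L_i}O_A^\alpha\le n_i^{1-\alpha}Q_{k_i}^\alpha$. Using (11) with $c=c_A$, we obtain
$$\varepsilon_i\le11\,t_i^{\alpha/2}k_i^{1/6}n_i^{1/3}+n_i^{(1-\alpha)/2}Q_{k_i}^{\alpha/2}.$$
Also $\varepsilon_i^2\le n_i(9t_i)^\alpha=4n_it_i^\alpha$. Hence
$$\varepsilon_i\le11\,\Delta(n_i,t_i,k_i)\qquad(i\le j). \tag{12}$$

*Step 3: counting meta nodes.* Let $\mathcal G$ be the separated family of the first pass that reaches $t_j$. Then $n_j/2\le|\mathcal G|\le n_j$. Its members were built at costs below $t_j$, so (10) applies.

Take $k=k_j$. By Lemma VI.2,
$$\sum_{A\in\mathcal G}(t_j-H_A)_+^2\le t_j^2\min\{k_j,n_j\}\le t_j^2k_j^{1/3}n_j^{2/3}.$$
Apply (11) with $c=t_j$ and take the $\ell_2$ norm over $\mathcal G$:
$$(n_jt_j^\alpha/2)^{1/2}\le\sum_{i<j}\varepsilon_i+\Big[n_j^{(1-\alpha)/2}Q_{k_j}^{\alpha/2}+t_j^{\alpha/2}k_j^{1/6}n_j^{1/3}\Big].$$
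If the minimum in $\Delta(n_j,t_j,k_j)$ equals 1, then (6) is immediate. Otherwise the bracket equals $\Delta(n_j,t_j,k_j)$, and (6) follows from (12) and $11\sqrt2<16$. $\square$

### D. Proof of Theorem III.3

*Proof.* We pack many boxes into a cube, realize their vertices as adjacency columns, and show that TGUH reassembles the boxes.

*Step 1: side lengths.* Let $\eta=\frac12(1-1/J)\ge\frac13$ and $s_0=12$. For $1\le j\le J$ put
$$d_j=\lceil\eta s_{j-1}\rceil-1,\qquad s_j=s_{j-1}+d_j .$$
Then $d_j<\eta s_{j-1}$ and $d_1\ge3$. If $d_j\ge3$, then $\eta s_j\ge\eta s_{j-1}+1$, so the $d_j$ are strictly increasing.

We also have $s_j-3\ge(1+\eta)(s_{j-1}-3)$, and Bernoulli's inequality gives $(1+\eta)^J\ge\frac23(3/2)^J$. Therefore
$$s_J-s_0\ge6(3/2)^J-9\ge3(3/2)^J,\qquad s_J\le12(3/2)^J. \tag{13}$$
Set
$$h=72\,q^2\,256^J s_J^4,\qquad b=2q\,2^h .$$

*Step 2: packing boxes.* A *box* is specified by a vector $\zeta\in\{\pm1\}^h$ and disjoint sets $I_0,\dots,I_J\subseteq\{1,\dots,h\}$ of sizes $s_0,d_1,\dots,d_J$. It has one point for each $\omega\in\{\pm1\}^J$. That point equals $0$ on $I_0$, equals $\omega_j\zeta$ on $I_j$ for $j\ge1$, and equals $\zeta$ elsewhere.

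A *cell of level $j$* is the set of $2^j$ points obtained by fixing $\omega_{j+1},\dots,\omega_J$. Its mean lies in $\{0,\pm1\}^h$ and has exactly $s_j$ zeros. The two level-$j$ cells inside a level-$(j+1)$ cell are *siblings*.

Say that two boxes *conflict* if, for some $0\le j<J$, they have level-$j$ cells whose means are at squared distance less than $4\eta s_j$. Fix one box and choose another uniformly at random. Consider a level-$j$ mean from each, and write $s=s_j$. The random mean is uniform among the vectors in $\{0,\pm1\}^h$ with $s$ zeros.

If the two means have $z$ common zeros and $e$ opposite signs, their squared distance is $2(s-z)+4e$. A conflict thus requires $z>s/J+2e$.

The probability of exactly $z$ common zeros is at most $\binom sz(s/h)^z\le(s^2/h)^z$. Given the zero set, there are at least $h-2s$ coordinates where both means are nonzero. So $e<z/2$ has conditional probability at most $4^s2^{-h}(2h)^{z/2}$. When $z>s/J$ we have $4^s<4^{Jz}$. Hence this pair of cells causes a conflict with probability at most
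$$2^{-h}\sum_{z\ge1}\theta^z\le2\theta\,2^{-h},\qquad\text{where }\theta=4^Js_J^2\sqrt{2/h}=\frac{4^{-J}}{6q}.$$

There are fewer than $\frac434^J$ pairs of cells to consider. So the two boxes conflict with probability less than $2^{-h}/(2q)=1/b$. As in the Gilbert–Varshamov argument, we can therefore choose $b$ boxes one after another with no conflicts.

*Step 3: the network.* Take one *data node* $v$ for each of the $2^Jb$ points $p_v$ of these boxes, and $h$ further nodes called *anchors*. Assign the following weights:

- $1$ between distinct data nodes;
- $2+p_v(i)$ between data node $v$ and anchor $i$;
- $h$ between distinct anchors.

Thus $N=2^Jb+h$, and (13) gives $\log N=\mathcal O(h)=\mathcal O(q^26^{4J})$. Put $m=b+h$, so that $2^{J-1}\le N/m\le2^J$.

For disjoint sets $A,B$ of data nodes,
$$c(A,B)=1+\frac{|A||B|}{|A|+|B|}\|\bar p_A-\bar p_B\|^2 ,$$
where the term 1 comes from the zero diagonal. For $1\le j\le J$, siblings of level $j-1$ therefore have cost $\tau_j=1+2^jd_j$.

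Any other two cells of level $j-1$ have strictly greater cost. Within one box, their means are at squared distance at least $4d_{j+1}>4d_j$. In different boxes, the squared distance is at least $4\eta s_{j-1}>4d_j$. A single anchor, paired with another anchor or with a set of data nodes, has cost at least $(h-3)^2/2>\tau_J$.

To compare cells of different levels, we use the Lance–Williams identity [7] for Ward's cost, which can be checked directly from (1):
$$c(A\cup A',B)=\frac{(|A|+|B|)\,c(A,B)+(|A'|+|B|)\,c(A',B)-|B|\,c(A,A')}{|A|+|A'|+|B|}.$$
One application shows that a level-$j$ cell and a disjoint level-$(j-1)$ cell have cost greater than $\tau_j$. A second shows the same for two level-$j$ cells.

*Step 4: the run of TGUH.* Say that a partition is in *state $j$* if the anchors are singletons and every other part is a cell of level $j-1$ or $j$. The run starts in state 1.

Consider a pass that starts in state $j$ with $n$ meta nodes. Its level-$(j-1)$ cells form disjoint sibling pairs. By Step 3, these are strictly cheaper than all other pairs and are accepted first.

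Suppose they run out before the pass ends, and that $j<J$. The unused meta nodes are then anchors and level-$j$ cells. Among these, the sibling pairs are again strictly cheapest.

Each level-$(j+1)$ cell consists of four, three or two meta nodes at the start of the pass. In these cases it supplies two, one and one sibling pairs, respectively. Since $n\ge b\ge4h$, the number of available disjoint sibling pairs is at least $(n-h)/3\ge n/4$, and hence at least $\lceil\rho n\rceil$. So a pass starting in state $j<J$ merges only siblings and ends in state $j$ or $j+1$.

In state $J$, siblings are accepted first until every box is complete. Consequently $\mathcal P_m$ consists of the $b$ boxes and the $h$ anchors. Every point is at squared distance $s_J-s_0$ from the mean of its box. By (2) and (13),
$$T_m\ge U_m\ge2^Jb\,(s_J-s_0)\ge N(3/2)^J\ge N(N/m)^\gamma .$$

*Step 5: the best block error.* Fix an integer $0\le u\le h$. Use as centers the $h$ anchor columns and $2^{h-u}$ further vectors. These further vectors equal $1$ on the data rows, $2\pm1$ on the first $h-u$ anchor rows, and $2$ on the remaining anchor rows. Each data column is within squared distance $1+s_0+u$ of a center, so
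$$Q_{h+2^{h-u}}\le(13+u)N .$$
Since $h+2^h\le\lfloor m/q\rfloor$, the choice $u=0$ and (2) give $E_{\lfloor m/q\rfloor}\le26N$.

For $2h\le k\le N$, take the least $u\ge0$ with $2^{h-u}\le k/2$. Since $N\ge2^h$, we have $u\le2+\log_2(N/k)$, and so
$$Q_k\le(15+\log_2(N/k))N .$$
For $k<2h$, use the all-ones vector as the only center. Since $\log_2(N/k)\ge h/2$,
$$Q_k\le N+8Nh+h^4\le10Nh\le20N\log_2(N/k).$$
In both cases (2) gives $E_k\le40N\log_2(2N/k)$. $\square$
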